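# THE BIAS OF LINEAR DECODERS IN 1-BIT SENSING OF POSITIVE SEMI-DEFINITE MATRICES VIA RANK-1 MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of an $n\times n$ positive semi-definite (PSD) matrix $\Sigma$ of rank $r$ and condition number at most $\kappa$ from the signs of $a_k^T\Sigma b_k$, where $a_k,b_k$ are independent Gaussian vectors. Wang, Wang, Zhang and Long gave a thresholded linear decoder with bias $\mathcal O(1/r)$. We determine how far any decoder of this type can improve on it. Fix $\kappa>1$, let $r$ be large but polynomially smaller than $n$, and require failure probability at most $(mn)^{-7}$. With $m=(n/r)^K$ error-free bits and $K$ fixed, every such decoder has error $\Omega(1/r)$. For large $K$, the best error is
$$\frac1r\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{K+o(K)}.$$
We then construct rank-1 measurements with slightly correlated $a_k,b_k$, and a linear decoder that is exactly unbiased, up to scale, for every PSD matrix of rank at least 3. For $r\ge13$ and bounded $\kappa$, a truncated version has error $\mathcal O(\sqrt{nr\log(n)/m})$, even under unknown noise with bounded fifth moment before the quantizer.

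***Index Terms—*** 1-bit compressed sensing, PSD matrix recovery, rank-1 measurement matrix, linear decoder, lower bound

## 1. INTRODUCTION

In 1-bit compressed sensing [1], a signal is estimated from the signs of linear measurements. The simplest decoders form a linear combination of the bits and threshold it. For measurements with i.i.d. Gaussian entries, this combination is unbiased up to scale, even if the quantizer is unknown [2]. The property fails for the rank-1 measurements used to sketch covariance matrices. Chi and Fu [3] observed that the principal subspace is preserved but the eigenvalues are distorted. Wang, Wang, Zhang and Long [4] quantified the distortion and obtained the error bound $\mathcal O(\sqrt{nr\log(n)/m})+\mathcal O(\kappa^{10}/r)$.

In this paper, we ask whether better weights on the bits can remove the second term. Upper bounds on the bias of the standard linear estimator are known for other non-Gaussian measurements [5, 6], and random quantization thresholds (dither) can suppress that bias [7, 8]. Dither is unavailable in [3, 4], where the threshold is zero. The classical limitation of linear reconstruction from quantized data is an error of order $m^{-1/2}$ [9], which vanishes quickly as $m$ grows. We know of no earlier lower bound on the bias that covers arbitrary weights in the model of [4].

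Our main finding is that, for large $r$ polynomially smaller than $n$, the order $1/r$ cannot be improved with polynomially many measurements. This holds even if each weight depends on all the measurement vectors. Asymptotically, each further factor $n/r$ in $m$ reduces the error only by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The obstruction is that the measurement vectors are nearly orthogonal. If $b_k$ contains a random multiple of $a_k$ of typical size $r^{-1/2}$, the positive quantity $a_k^T\Sigma a_k$ supplies a dither, and for $r\ge3$ the bias can be cancelled exactly.

Two further ideas come from earlier work. First- and second-order Stein identities are standard for index models [10]. The near-orthogonality of high-degree components, used in Lemma 3, follows the analysis of random features in [11]. Our lower bound does not apply to general nonlinear decoders, such as the iterative methods of [12].

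*Notations:* $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a polynomial, $\|f\|_\infty=\max_{[0,1]}|f|$. We write $\operatorname{sym}A=(A+A^T)/2$ and $\hat a=a/\|a\|$.

## 2. LINEAR DECODING OF RANK-1 MEASUREMENTS

Let $\mathcal C$ be the set of $n\times n$ PSD matrices with $\|\Sigma\|_F=1$ and exactly $r$ nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r\ge\lambda_1/\kappa$. We call $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_r,0,\dots,0\}$ the *spectrum* of $\Sigma$, and write $P$ for the projector onto its range. Put
$$x_i=\sqrt r\,\lambda_i\in[1/\kappa,\kappa],\qquad \tau=\frac{\operatorname{tr}\Sigma}{\sqrt r},\qquad \tau_\kappa=\frac{2\sqrt\kappa}{1+\kappa},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Averaging $(x_i-x_r)(\kappa x_r-x_i)\ge0$ over $i$ gives $(1+\kappa)x_r\tau\ge1+\kappa x_r^2$. Hence $\tau\in[\tau_\kappa,1]$. Note that $(1+\tau_\kappa)/(1-\tau_\kappa)=\rho^{-2}$.

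The vectors $(a_k,b_k)_{k\le m}$ form the *design*. In the *independent design* of [4], they are i.i.d. $\mathcal N(0,I_n)$. Until Section 4, the bits are $y_k=\operatorname{sign}(a_k^T\Sigma b_k)$.

A *linear decoder* forms
$$L=G_0+\sum_{k=1}^m y_kG_k. \tag{1}$$
The symmetric matrices $G_k$ may depend on $n,r,\kappa$, the whole design and an independent random seed, but not on the bits. Using the data in any way, the decoder then selects a number $\gamma$ and symmetric matrices $X,R$ with
$$L-\gamma I=X+R,\qquad XR=0 .$$
It discards $R$ and outputs $\hat X=X/\|X\|_F$, or $0$ if $X=0$. A run is *$\varepsilon$-accurate* if
$$X\ne0,\qquad \|R\|\le\|X\|_F,\qquad \|\hat X-\Sigma\|_F\le\varepsilon. \tag{2}$$

The middle condition says that the discarded part does not dominate. It is automatic if the decoder keeps the eigenvalues of largest magnitude, or keeps all of them. It also holds for the soft thresholding of [4], where $L=\frac1m\sum_k y_k\operatorname{sym}(a_kb_k^T)$ has mean $S\succeq0$ and $\gamma\ge2\|L-S\|$. Indeed, there $\|R\|\le\frac32\gamma$ and $\|X\|_F\ge\|S\|_F-\frac32\gamma\sqrt r$, with $\|S\|_F\ge\mathbb E|a^T\Sigma b|\ge2/\pi$. So the condition holds once $\gamma\sqrt r$ is small, which is when the bound of [4] is informative.

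For the independent design, let $\mathcal E$ be the infimum of all $\varepsilon$ such that some linear decoder is $\varepsilon$-accurate with probability at least $1-(mn)^{-7}$ for each fixed $\Sigma\in\mathcal C$. When $m$ is polynomial in $n$, this confidence level changes the bound of [4] only by a constant factor.

## 3. RECOVERY ERROR ANALYSIS

Fix $\kappa>1$, $0<\nu<1$, $0<\rho_-<\rho<\rho_+<1$ and $K\ge1$. Positive constants $c,C$ may depend on $\kappa,\nu,\rho_\pm$, but not on $K$. Further dependence is shown by subscripts. The notation $o(1)$ refers to $r\to\infty$ with these parameters and all polynomial degrees fixed, uniformly in everything else.

For $a\sim\mathcal N(0,I_n)$, define
$$Q=a^T\Sigma a,\qquad p=\frac{\Sigma a}{Q},\qquad T=\frac{Q}{\sqrt r\,\|\Sigma a\|},\qquad w=\frac{\Sigma a}{\|\Sigma a\|}=\sqrt r\,Tp .$$
For polynomials $f,g$, let
$$\Phi_{f,g}(\Sigma)=\mathbb E\Big[f(T)\,pa^T+\big(2f(T)-2Tf'(T)+g(T)\big)\,pp^T\Big].$$
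These matrices will describe the mean of every linear decoder. We first compute their eigenvalues.

**Lemma 1.** *Let $\Sigma=O\Lambda O^T$ be PSD of rank $r\ge3$, with $O$ orthogonal. Then $\Phi_{f,g}(\Sigma)=O\operatorname{diag}\{\phi_i\}O^T$, where, with $Q,T$ computed from $\Lambda$,*
$$\phi_i=\lambda_i\,\mathbb E\frac{f(T)}{Q}+\lambda_i^2\,\mathbb E\frac{g(T)a_i^2}{Q^2}-\lambda_i^3\,\mathbb E\frac{Tf'(T)a_i^2}{Q\|\Lambda a\|^2}. \tag{3}$$
*For $\Sigma\in\mathcal C$ and $i\le r$,*
$$r\phi_i=\alpha x_i+\frac1r\Big[\frac{g(\tau)}{\tau^2}x_i^2-f'(\tau)x_i^3+o(1)\big(\|f\|_\infty+\|g\|_\infty\big)\Big], \tag{4}$$
*where $\alpha=f(\tau)/\tau+o(1)\|f\|_\infty$ does not depend on $i$.*

*Proof.* By rotation invariance, take $\Sigma=\Lambda$. Changing the sign of one coordinate of $a$ shows that the off-diagonal entries vanish. We have
$$\partial_ip_i=\frac{\lambda_i}{Q}-2p_i^2,\qquad \partial_iT=T\Big(2p_i-\frac{\lambda_i^2a_i}{\|\Lambda a\|^2}\Big). \tag{5}$$
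Stein's identity $\mathbb E[a_if(T)p_i]=\mathbb E\,\partial_i(f(T)p_i)$ now gives (3). The integration by parts is valid for $r\ge3$, since $f(T)p_i$ and its derivative are $\mathcal O(\|Pa\|^{-1})$ and $\mathcal O(\|Pa\|^{-2})$ near $Pa=0$.

For $\Sigma\in\mathcal C$, the variables $Q/\sqrt r=\frac1r\sum x_ia_i^2$ and $\|\Lambda a\|^2=\frac1r\sum x_i^2a_i^2$ have means $\tau$ and $1$, and variances $\mathcal O(1/r)$. Both lie between constant multiples of $\|Pa\|^2/r$, whose positive and negative moments of any fixed order are bounded for large $r$. Therefore each fixed product of their powers differs from its value at $(\tau,1)$ by $o(1)$ in $L^2$. Applying this to each monomial in (3) gives (4). ∎

**Remark 1.** The mean $S$ in [4] is proportional to $\Phi_{f,0}$ with $f(t)=t$. By (4),
$$r\,\Big\|\frac{S}{\|S\|_F}-\Sigma\Big\|_F=\Big[\frac1r\sum_i x_i^6-\Big(\frac1r\sum_i x_i^4\Big)^2\Big]^{1/2}+o(1).$$
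The main term is the standard deviation of $x_i^2$ under the weights $\lambda_i^2$. It is at most $(\kappa^2-1)/2$. It is at least $(\kappa^2-1)/4$ when two eigenvalue levels in ratio $\kappa$ carry equal weight. Thus, as $r\to\infty$, the factor $\kappa^{10}$ in [4] has true order $\kappa^2-1$.

By (3), the bias vanishes if $f$ is constant and $g=0$. We show next that a nearly orthogonal design only allows $f$ to be odd and of bounded degree. Lemmas 2 and 3 and Proposition 1 concern a fixed design satisfying the following condition.

**(H)** The cosine between any two of the $2m$ design vectors is at most $\mu$ in absolute value, where
$$\mu\ge4/\sqrt n,\qquad N:=1/(r\mu^2)\ge n^\nu,\qquad m\le N^K.$$

Under (H), we have $N\le n$, $r/n=o(1)$ and $\mu\sqrt r=o(1)$. Write $L(\Sigma)$ for the matrix (1) when the bits come from $\Sigma$. With $O$ a Haar orthogonal matrix, put
$$M_\Lambda=\mathbb E_O\big[O^TL(O\Lambda O^T)\,O\big],\qquad \Gamma=\sum_{k=0}^m\|G_k\|_F .$$

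**Lemma 2.** *Assume (H), fix an integer $d\ge0$, and let $r$ be large. There are odd polynomials $f,g$ of degrees at most $2d+1$ and $2d+3$ such that, for every spectrum $\Lambda\in\mathcal C$ and some scalar $\beta_\Lambda$,*
$$\|M_\Lambda-\beta_\Lambda I-\Phi_{f,g}(\Lambda)\|_F\le C_d\,\Gamma N^{-d-1}.$$

*Proof.* The term $G_0$ contributes a multiple of $I$. By linearity, it suffices to treat one term $y_kG_k$ with $\|G_k\|_F=1$. Let $u=O^T\hat a_k$, $u'=O^T\hat b_k$ and $\chi=u^Tu'$, so that $|\chi|\le\mu\le1/2$. The bit is $y=\operatorname{sign}(u^T\Lambda u')$.

The contribution is unchanged if $G_k$ is averaged over the orthogonal maps fixing $a_k$ and $b_k$. After this averaging, $O^TG_kO$ is a combination of $I$, $uu^T$, $u'u'^T$ and $\operatorname{sym}(u'u^T)$ with bounded coefficients. The pair $(u,u')$ is exchangeable, and $y$ is symmetric in it. Write $u'=\chi u+\sqrt{1-\chi^2}\,v$, where $v$ is uniform on the unit sphere of $u^\perp$. Up to a multiple of $I$, the contribution is then a combination of $\mathbb E[yuu^T]$ and $\mathbb E[yvu^T]$. Its coefficients are bounded and independent of $\Lambda$.

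Let $w=\Lambda u/\|\Lambda u\|$ and $\xi=w^Tu$. Given $u$, the component of $v$ along $w-\xi u$ has density $c_n(1-s^2)^{(n-4)/2}$, with $c_n\le\sqrt n$. Set $z=\chi\xi/\sqrt{(1-\chi^2)(1-\xi^2)}$. When $|z|\le1$, integration gives
$$\mathbb E[y\mid u]=F_0(\xi):=2c_n\int_0^z(1-s^2)^{(n-4)/2}\,ds,$$
$$\mathbb E[yv\mid u]=F_1(\xi)(w-\xi u),\qquad F_1(\xi):=\frac{2c_n}{n-2}\,\frac{(1-z^2)^{(n-2)/2}}{\sqrt{1-\xi^2}}.$$
The function $F_0$ is odd and $F_1$ is even. On the complex disc $|\xi|\le\xi_0:=1/(\mu\sqrt n)\le1/4$, we have $|z|\le2/\sqrt n$. So both functions are analytic and bounded there by an absolute constant.

Replace $F_0,F_1$ by their Taylor polynomials of degrees $2d+1$ and $2d$. Each conditional expectation changes by at most $C_d(\xi/\xi_0)^{2d+2}$. For $\xi\le\xi_0/2$, this is Cauchy's estimate. For larger $\xi$, the conditional expectation and its replacement each obey this bound. Since $0\le\xi\le\|Pu\|$, the total error is at most
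$$C_d\,\xi_0^{-2d-2}\,\mathbb E\|Pu\|^{2d+2}\le C'_d\,(r\mu^2)^{d+1}.$$

What remains is a combination of $\mathbb E[\xi^{j-1}wu^T]$ and $\mathbb E[\xi^juu^T]$ over odd $j\le2d+1$. Represent $u$ as $\hat a$ for a Gaussian $a$. Then $T=\xi\|a\|/\sqrt r$, and $\|a\|$ is independent of $u$. So these matrices are multiples of $\mathbb E[T^jpa^T]$ and $\mathbb E[T^jaa^T]$, with factors independent of $\Lambda$. Finally, Stein's identity and (5) give
$$\mathbb E[T^j(aa^T-I)]=j\,\mathbb E[2T^jpa^T-rT^{j+2}pp^T].$$
Every term therefore has the required form. ∎

To use Lemma 2, we must exclude very large weights that cancel one another. Take any spectrum in $\mathcal C$, and let $\Lambda_0$ be its nonzero $r\times r$ block. For an $n\times r$ standard Gaussian matrix $Z$, put $\Sigma_Z=Z\Lambda_0Z^T/\|Z\Lambda_0Z^T\|_F$.

**Lemma 3.** *Under (H), for large $r$, we have $\Gamma\le n^2\sqrt m\;\mathbb E\|L(\Sigma_Z)\|_F$.*

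*Proof.* We have $y_k=\operatorname{sign}U_k(Z)$, where $U_k(Z)=\sum_i\lambda_i(z_i^T\hat a_k)(z_i^T\hat b_k)$ and the $z_i$ are the columns of $Z$. Let $\Pi_j$ be the orthogonal projection onto the Hermite polynomials in $Z$ of total degree $j$.

For $0<s<1$, let $Z_s=sZ+\sqrt{1-s^2}Z'$, with $Z'$ an independent copy of $Z$. The variables $U_k(Z)$ and $U_k(Z_s)$ have means of size at most $\mu\sqrt r=o(1)$, variances $1+o(1)$ and correlation $s^2$. Since $\lambda_1\le\kappa/\sqrt r$, Lyapunov's central limit theorem gives
$$\sum_js^j\|\Pi_jy_k\|_2^2=\mathbb E[y_k(Z)y_k(Z_s)]=\tfrac2\pi\arcsin(s^2)+o(1).$$
Pointwise convergence of probability generating functions implies convergence of their coefficients. Fix $D>2K$ with $D\equiv2\pmod4$. The coefficient of $s^D$ in $\arcsin(s^2)$ is positive, so $\|\Pi_Dy_k\|_2^2\ge2c_K>0$ for all $k$.

Let $P_k$ project onto the span of $a_k,b_k$. By (H), $\|P_kP_l\|\le4\mu$ for $k\ne l$. Since $y_k$ depends only on $P_kZ$, the tensor representing $\Pi_Dy_k$ lies in the range of $(P_k\otimes I_r)^{\otimes D}$. Hence
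$$|\mathbb E[\Pi_Dy_k\,\Pi_Dy_l]|\le(4\mu)^D=o(1/m).$$
The Gram matrix of the $\Pi_Dy_k$ is therefore at least $c_KI$.

Now let $F=g_0+\sum_kg_ky_k$ be one entry of $L$, and put $A=\sum_{k\ge0}|g_k|$. Let $q=K+1$ and $q'=1+1/K$. Gaussian hypercontractivity [13, Ch. 5] states that $\|\Pi_DF\|_q\le(q-1)^{D/2}\|\Pi_DF\|_2$. Together with $\|\Pi_DF\|_2^2\le\|F\|_{q'}\|\Pi_DF\|_q$ and the Gram bound, this gives
$$\Big(\sum_{k\ge1}g_k^2\Big)^{1/2}\le C_K\|F\|_{q'} .$$
Since $|g_0|\le\|F\|_1+\sum_{k\ge1}|g_k|$ and $|F|\le A$, we obtain, after enlarging $C_K$,
$$A\le C_K\sqrt m\,\|F\|_{q'}\le C_K\sqrt m\,\|F\|_1^{1/q'}A^{1/q}.$$
As $m^{1/K}\le n$, it follows that $A\le C_K^2\sqrt{mn}\,\|F\|_1\le n\sqrt m\,\|F\|_1$. Sum over the entries and use $\sum_{i,j}|L_{ij}|\le n\|L\|_F$. ∎

**Proposition 1.** *For large $r$, there is a probability distribution on $\mathcal C$ with the following property. For every design satisfying (H), every linear decoder fails to be $(c\rho_-^K/r)$-accurate with probability greater than $2(mn)^{-7}$ when $\Sigma$ is drawn from this distribution.*

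*Proof.* **Step 1: the distribution.** Choose $\tau_\kappa<\tau_0<\tau_1<1$ with
$$1-\tau_1^2\le\tau_0^2,\qquad B:=\frac{\tau_1+\tau_0}{\tau_1-\tau_0}\le\rho_-^{-2}.$$
Choose $\kappa'\in(1,\kappa)$ with $\tau_{\kappa'}<\tau_0$. Fix four distinct numbers in $[1,\kappa']$, and assign each to $\lceil\sigma r\rceil$ eigenvalues, where $\sigma>0$ is a small constant. Let each remaining nonzero eigenvalue be $1$ or $\kappa'$, and normalize. This defines a family $\mathcal F$ of at most $r+1$ spectra.

Without the reserved eigenvalues, $\tau$ would move from $1$ to $\tau_{\kappa'}$ as the proportion of values $\kappa'$ grows from $0$ to $1/(1+\kappa')$. So, for small $\sigma$, each point of $[\tau_0,\tau_1]$ is within $\mathcal O(1/r)$ of the value of $\tau$ for some member of $\mathcal F$.

Call a spectrum in $\mathcal C$ *regular* if, for all real $v_0,\dots,v_3$,
$$\frac1r\sum_{i\le r}\Big(\sum_{j=0}^3v_jx_i^j\Big)^2\ge c_0\sum_{j=0}^3v_j^2 .$$
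A Vandermonde matrix with four separated nodes has a bounded inverse. Hence, for a suitable constant $c_0>0$, the members of $\mathcal F$ are regular. They remain regular after sufficiently small relative changes of the eigenvalues.

Construct $\Sigma_Z$ from one member of $\mathcal F$. The singular values of $Z$ lie in $[\sqrt n-\sqrt r-t,\sqrt n+\sqrt r+t]$ with probability at least $1-2e^{-t^2/2}$ [14]. Thus $\Sigma_Z$ has a regular spectrum with probability at least $1-2e^{-cn}$.

Our distribution is the uniform mixture of the laws of $O\Lambda O^T$ for $\Lambda\in\mathcal F$ and the law of $\Sigma_Z$ conditioned on regularity. All these laws are rotation invariant.

Fix the decoder's seed, and suppose it is $\varepsilon$-accurate with probability at least $1-2(mn)^{-7}$, where $\varepsilon\le1/r$. Under each component of the mixture, it then fails with probability at most $m^{-1/2}n^{-6}$. Absorbing multiples of $I$ into $\gamma$, we may assume that all $G_k$ have trace zero. Put $\eta=\Gamma m^{-1/2}n^{-6}$.

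**Step 2: consequences of accuracy.** For a regular spectrum and a matrix $M$, let $\ell_0(M),\dots,\ell_3(M)$ be the coefficients of the least-squares cubic fitted to the points $(x_i,M_{ii})_{i\le r}$. These functionals are linear, and regularity gives
$$|\ell_j(M)|\le C\Big(\frac1r\sum_{i\le r}M_{ii}^2\Big)^{1/2}.$$

Consider an accurate run at $\Sigma=O\Lambda O^T$, and let $s=\|X\|_F$. Since $\hat XR=0$, we have $\Sigma R\Sigma=(\Sigma-\hat X)R(\Sigma-\hat X)$. By (2),
$$\|PRP\|_F\le\lambda_r^{-2}\varepsilon^2s\le\kappa^2\varepsilon s,\qquad\text{so}\qquad \|P(L-\gamma I)P-s\Sigma\|_F\le C\varepsilon s .$$
At $M=O^TLO$, the numbers $\ell_1-s/\sqrt r$, $\ell_2$ and $\ell_3$ are therefore $\mathcal O(\varepsilon s/\sqrt r)$. Also $\|L\|_F\le\|L-\gamma I\|_F\le2\sqrt n\,s$, because $\operatorname{tr}L=0$. Consequently,
$$\ell_1>0,\qquad |\ell_2|+|\ell_3|\le C\varepsilon\ell_1,\qquad \|L\|_F\le4n\ell_1 .$$
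In particular, $\eta>0$. On every run, accurate or not, $\|L\|_F\le\Gamma$ and $|\ell_j|\le C\Gamma$. Averaging over each component of the mixture gives
$$|\ell_2(M_\Lambda)|+|\ell_3(M_\Lambda)|\le C\varepsilon\,\ell_1(M_\Lambda)+C\eta\qquad(\Lambda\in\mathcal F), \tag{6}$$
$$\mathbb E\|L(\Sigma_Z)\|_F\le4n\sup_{\Lambda\text{ regular}}|\ell_1(M_\Lambda)|+Cn\eta. \tag{7}$$
In (7), we also used $2e^{-cn}\Gamma\le\eta$.

**Step 3: reduction to polynomials.** Apply Lemma 2 with $d=\lceil K/2+6/\nu\rceil$. Its error is at most $\eta$ for large $r$. Let $\Delta=\|f\|_\infty+\|g\|_\infty$. By (4), at every regular spectrum,
$$\begin{aligned}
r\,|\ell_1(M_\Lambda)|&\le C\|f\|_\infty+o(\Delta)+Cr\eta,\\
r^2\ell_2(M_\Lambda)&=g(\tau)/\tau^2+o(\Delta)+\mathcal O(r^2\eta),\\
r^2\ell_3(M_\Lambda)&=-f'(\tau)+o(\Delta)+\mathcal O(r^2\eta).
\end{aligned}$$
Lemma 3 and (7) give $n^4\eta\le Cn(\Delta+\eta)$. Thus $\eta\le C\Delta/n^3$, so $\Delta>0$ and $r^2\eta=o(\Delta)$. Multiplying (6) by $r^2$ yields
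$$|g(\tau)|+|f'(\tau)|\le C\varepsilon r\|f\|_\infty+o(\Delta) \tag{8}$$
for each member of $\mathcal F$. The degrees are fixed, so $g$ and $f'$ are $C_d\Delta$-Lipschitz on $[0,1]$. Hence (8) holds throughout $[\tau_0,\tau_1]$.

By equivalence of norms, (8) gives $\|g\|_\infty\le C_d\|f\|_\infty+o(\Delta)$. It follows that $\Delta\le C'_d\|f\|_\infty$. Therefore $f\ne0$ and
$$\max_{[\tau_0,\tau_1]}|f'|\le\big(C\varepsilon r+o(1)\big)\|f\|_\infty, \tag{9}$$
where $C$ does not depend on $d$.

**Step 4: an odd polynomial cannot be too flat.** We use Chebyshev's extremal inequality [15]. If a polynomial of degree at most $d$ is bounded by $1$ on $[-1,1]$, then its modulus at any real $u$ with $|u|\ge1$ is at most $(|u|+\sqrt{u^2-1})^d$.

Since $f$ is odd, $f'(t)$ is a polynomial of degree at most $d$ in $t^2$. Map $[\tau_0^2,\tau_1^2]$ affinely onto $[-1,1]$. The point of $[0,1]$ farthest from this interval is $0$, where the extremal bound equals $B^d$. As $f(0)=0$,
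$$\|f\|_\infty\le\|f'\|_\infty\le B^d\max_{[\tau_0,\tau_1]}|f'| .$$
With (9), this gives $C\varepsilon r+o(1)\ge\rho_-^{2d}\ge\rho_-^{K+12/\nu+2}$. This is impossible for $\varepsilon=c\rho_-^K/r$ with $c$ small and $r$ large. ∎

The next lemma shows that every odd polynomial can be realized by a decoder.

**Lemma 4.** *Let $r\ge3$, and let $f(t)=\sum_j f_jt^j$ be odd of degree at most $2d+1$. For independent $a,b\sim\mathcal N(0,I_n)$, there is a symmetric matrix $G_f(a,b)$ such that*
$$\mathbb E[\operatorname{sign}(a^T\Sigma b)\,G_f(a,b)]=\Phi_{f,0}(\Sigma)\qquad\text{for all }\Sigma\in\mathcal C .$$
*Each entry of $G_f(a,b)$ has $L^q$ norm at most $C_{f,q}(n/r)^d$.*

*Proof.* Let $H_j$ be the monic Hermite polynomials, and put $\mathcal H_j(z,b)=\|z\|^jH_j(\hat z^Tb)$. This is a polynomial in $(z,b)$. For a unit vector $w$, we have $\mathbb E[\mathcal H_j(z,b)\mid w^Tb]=(w^Tz)^jH_j(w^Tb)$. For odd $j$, it follows that
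$$\mathbb E_b[\operatorname{sign}(w^Tb)\,\mathcal H_j(z,b)]=s_j(w^Tz)^j,\qquad s_j=\sqrt{2/\pi}\,H_{j-1}(0)\ne0 .$$
Define
$$\Psi(z,b)=\sum_{j\text{ odd}}\frac{f_j\,\mathcal H_j(z,b)}{j\,s_j\,r^{j/2}},\qquad G_f(a,b)=\operatorname{sym}\big(\nabla_z\Psi(a,b)\,a^T\big)-2\nabla_z^2\Psi(a,b).$$
Differentiate the preceding identity in $z$ with $w$ fixed. Then set $z=a$ and $w=\Sigma a/\|\Sigma a\|$. With $y=\operatorname{sign}(a^T\Sigma b)$, we get
$$\mathbb E_b[y\nabla_z\Psi]=f(T)p,\qquad \mathbb E_b[y\nabla_z^2\Psi]=\big(Tf'(T)-f(T)\big)pp^T.$$
Since $\Phi_{f,0}(\Sigma)$ is symmetric, this proves the formula for the mean.

For the moments, use $\nabla_z\mathcal H_j=jb\,\mathcal H_{j-1}-j(j-1)z\,\mathcal H_{j-2}$. Each entry of $G_f$ is a fixed combination of terms $r^{-j/2}\mathcal H_i(a,b)$ with $i<j\le2d+1$, multiplied by at most two Gaussian coordinates. The bound follows from $\|\mathcal H_i(a,b)\|_q\le C_{i,q}n^{i/2}$ and Hölder's inequality. ∎

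We can now state the main result.

**Theorem 1.** *Fix $\kappa>1$, $0<\nu<1$ and $0<\rho_-<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<\rho_+<1$. There are positive constants $c,C,K_0$, depending only on these parameters, such that the following holds. For each $K\ge1$ there is an $r_0$ such that, whenever $r_0\le r\le n^{1-\nu}$:*

*(a) If $m\le(n/r)^K$, then $\mathcal E\ge c\,\rho_-^K/r$.*

*(b) If $K\ge K_0$ and $m=\lfloor(n/r)^K\rfloor$, then $\mathcal E\le C\rho_+^K/r$.*

*Proof.* (a) Put $\mu=\log(n)/\sqrt n$. The cosine between two independent Gaussian vectors exceeds $\mu$ in absolute value with probability at most $2e^{-n\mu^2/2}$. By a union bound, the independent design satisfies (H), with parameters $\nu/2$ and $K+1$, with probability $1-o(1)$. By Proposition 1, the failure probability averaged over the design and $\Sigma$ exceeds $(mn)^{-7}$. It therefore exceeds this value for some fixed $\Sigma\in\mathcal C$.

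(b) Let $d=\lfloor K/2-5/\nu\rfloor$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. Define
$$f(t)=\int_0^t\mathcal T_d\big(u(s)\big)\,ds,\qquad u(s)=\frac{1+\tau_\kappa^2-2s^2}{1-\tau_\kappa^2}.$$
On $[\tau_\kappa,1]$, we have $|f'|\le1$. On $[0,\tau_\kappa]$, we have $f'\ge\frac12(u+\sqrt{u^2-1})^d>0$. The base equals $\rho^{-2}$ at $s=0$, so it exceeds $\rho_+^{-2}$ on an interval independent of $d$. Hence $f\ge c\rho_+^{-2d}-1$ on $[\tau_\kappa,1]$. For $K\ge K_0$ and large $r$, the number $\alpha$ in (4) is thus at least $c'\rho_+^{-K}$.

Take $X=L=\frac1m\sum_ky_kG_f(a_k,b_k)$, with $\gamma=0$ and $R=0$. Let $q=7K+8$. Lemma 4 and the Marcinkiewicz–Zygmund inequality bound the $L^q$ norm of $\|L-\Phi_{f,0}\|_F$ by
$$C_K\,n\,(n/r)^d/\sqrt m\le C'_Kn^{-4}.$$
By Markov's inequality, $\|L-\Phi_{f,0}\|_F\le n^{-3}$ with probability at least $1-(mn)^{-7}$. On this event, (4) gives $\|\sqrt rL-\alpha\Sigma\|_F\le(\kappa^3+o(1))/r$. Normalizing, we obtain
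$$\|\hat X-\Sigma\|_F\le\frac{2(\kappa^3+o(1))}{\alpha r}\le\frac{C\rho_+^K}{r}.\qquad∎$$

**Remark 2.** The decoder of [4] reaches error $\mathcal O(1/r)$ with about $nr^3\log n$ measurements. In the range of Theorem 1, no polynomial increase in $m$ and no change of weights improves this order. Proposition 1 also gives a statement that does not involve the confidence level: with probability $1-o(1)$ over the design, every linear decoder fails to be $(c\rho_-^K/r)$-accurate at some $\Sigma\in\mathcal C$.

## 4. UNBIASED RECOVERY VIA CORRELATED VECTORS

We now realize $f=1$, $g=0$, while keeping rank-1 measurements and a zero threshold. Let $a_k,h_k\sim\mathcal N(0,I_n)$ and the scalars $\omega_k$ all be independent, where $\omega_k$ has the Cauchy density $\pi_r(\omega)=\sqrt r/(\pi(1+r\omega^2))$. Set
$$b_k=h_k+\omega_ka_k .$$

As in the general model of [4], the bits are conditionally independent with mean $\theta(a_k^T\Sigma b_k)$, for an unknown function $\theta$. We assume
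$$\int_{\mathbb R}(1+t^4)\,|\theta(t)-\operatorname{sign}t|\,dt\le\Theta<\infty. \tag{10}$$
The function $\theta$ need not be odd or monotone. Condition (10) covers error-free bits, and independent noise with finite fifth moment added before the quantizer. Define
$$Y_k=\frac{y_k-\operatorname{sign}\omega_k}{2\pi_r(\omega_k)}\,J_k,\qquad J_k=\operatorname{sym}(h_ka_k^T)-2\omega_k(h_kh_k^T-I).$$

**Lemma 5.** *For error-free bits and every PSD matrix $\Sigma$ of rank $r\ge3$,*
$$\mathbb EY_k=\mathbb E[1/Q]\;\Sigma .$$
*For $r\ge5$, the same identity holds under (10). If, in addition, $r\ge13$ and $\Sigma\in\mathcal C$, then $\|\mathbb EY_k^2\|\le C_1n/r$, where $C_1$ depends only on $\kappa$ and $\Theta$.*

*Proof.* Drop the index $k$, and put $\zeta=p^Th$, so that $a^T\Sigma b=Q(\zeta+\omega)$. Let $\theta_1=\theta-\operatorname{sign}$ and $e_j=\frac12\int t^j\theta_1(t)\,dt$. Averaging over $y$ and $\omega$ cancels the density and leaves the integrals
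$$I_j=\frac12\int\omega^j\big[\theta(Q(\zeta+\omega))-\operatorname{sign}\omega\big]\,d\omega,\qquad j=0,1 .$$
Since $Q>0$, they equal
$$I_0=\zeta+\frac{e_0}{Q},\qquad I_1=-\frac{\zeta^2}{2}-\frac{e_0\zeta}{Q}+\frac{e_1}{Q^2}.$$
Gaussian moments give $\mathbb E_h[I_0h]=p$ and $\mathbb E_h[I_1(hh^T-I)]=-pp^T$. By (3),
$$\mathbb EY=\mathbb E[\operatorname{sym}(pa^T)+2pp^T]=\Phi_{1,0}(\Sigma)=\mathbb E[1/Q]\,\Sigma .$$
The corresponding absolute integrals have a singularity of order at most $\|Pa\|^{-2}$ for error-free bits, and $\|Pa\|^{-4}$ in general. So Fubini's theorem applies for $r\ge3$ and $r\ge5$, respectively.

For the second moment, fix a unit vector $z$. Then $\|Jz\|\le(1+2|\omega|)V$, where
$$V=\|h\|\,|a^Tz|+(\|a\|+\|h\|)\,|h^Tz|+1,\qquad \|V^2\|_6\le Cn .$$
Given $a,h,\omega$, the probability that $y\ne\operatorname{sign}\omega$ is at most $\mathbf 1\{|\omega|\le|\zeta|\}+|\theta_1(Q(\zeta+\omega))|$. Moreover,
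$$(1+2|\omega|)^2/\pi_r(\omega)\le Cr^{-1/2}(1+r^2\omega^4).$$
Put $U=1+\sqrt r\,|\zeta|+\sqrt r/Q$. Integrating over $\omega$, and using (10) and Hölder's inequality, we find
$$\mathbb E\|Yz\|^2\le\frac{C(1+\Theta)}{r}\,\mathbb E[V^2U^5]\le\frac{C(1+\Theta)\,n}{r}\,\|U\|_6^5 .$$
Given $a$, the variable $\zeta$ is $\mathcal N(0,\|p\|^2)$. For $\Sigma\in\mathcal C$, both $r\|p\|^2$ and $\sqrt r/Q$ are at most $\kappa^2r/\|Pa\|^2$. Finally,
$$\mathbb E\big(r/\|Pa\|^2\big)^6=\prod_{j=1}^6\frac{r}{r-2j}$$
is bounded for $r\ge13$. Thus $\|U\|_6\le C$, and taking the supremum over $z$ finishes the proof. ∎

The matrices $Y_k$ have heavy tails, so we average them with Minsker's truncation [16]. Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ act on eigenvalues. For $0<\delta<1$, put
$$L=\frac1{m\vartheta}\sum_{k=1}^m\psi(\vartheta Y_k),\qquad \vartheta=\sqrt{\frac{2\log(2n/\delta)}{mv}},\qquad v=\frac{C_1n}{r}.$$
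Each summand depends on a single bit, and so is affine in it. Hence $L$ has the form (1). Let $X$ retain the $r$ eigenvalues of $L$ of largest magnitude. This linear decoder uses $\theta$ only through the bound $\Theta$.

**Theorem 2.** *Let $r\ge13$ and $\Sigma\in\mathcal C$, and assume (10). With probability at least $1-\delta$,*
$$\|\hat X-\Sigma\|_F\le8\sqrt{\frac{C_1nr\log(2n/\delta)}{m}} .$$

*Proof.* Theorem 3.1 of [16] applies to i.i.d. symmetric $n\times n$ matrices with $\|\mathbb EY_k^2\|\le v$. It states that, with probability at least $1-\delta$, the matrix $L$ above satisfies
$$\|L-\mathbb EY_1\|\le\sqrt{2v\log(2n/\delta)/m}.$$
By Lemma 5, $\mathbb EY_1=\bar\alpha\Sigma$, where $\bar\alpha=\mathbb E[1/Q]\ge1/\operatorname{tr}\Sigma\ge r^{-1/2}$. Since $X$ is a best rank-$r$ approximation of $L$, we have $\|X-\bar\alpha\Sigma\|\le2\|L-\bar\alpha\Sigma\|$. The matrix $X-\bar\alpha\Sigma$ has rank at most $2r$. Therefore
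$$\|\hat X-\Sigma\|_F\le\frac2{\bar\alpha}\|X-\bar\alpha\Sigma\|_F\le4\sqrt2\,r\,\|L-\bar\alpha\Sigma\|,$$
and substituting $v=C_1n/r$ gives the claim. ∎

**Remark 3.** In this construction, the typical cosine between $a_k$ and $b_k$ is of order $r^{-1/2}$. That scale is nearly necessary. If $r$ is large and polynomially smaller than $n$, and all cosines are at most $r^{-1/2}n^{-\nu/2}$, then Proposition 1 restores the $\Omega(1/r)$ error for every fixed polynomial number of measurements.

## 5. CONCLUSIONS

For independent rank-1 measurements, fixed $\kappa>1$ and large $r\le n^{1-\nu}$, the $1/r$ error term of [4] is optimal among the linear decoders of Section 2 that use polynomially many bits. We also found the exact exponential rate at which its constant can be reduced. Correlating the two measurement vectors removes the term for $r\ge13$, including for the noisy quantizers in (10). Two questions remain open: whether the lower bound holds when a constant failure probability is allowed, and whether one exactly unbiased linear decoder can cover all ranks, including rank 2.
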